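\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{prob}{Problem}
\newtheorem{rem}{\bf Remark}
\newtheorem{assumption}{\bf Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\pE}{\tilde{\mathbb{E}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Strongly-Convex Federated Learning Resilient to Arbitrary Byzantine Coalitions: Minimax Error in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately a model can be learned from users with $\mu$-strongly-convex losses when the Byzantine users may form any coalition from a prescribed family. Bounds on their number or on their share of the data are special cases. We assume no smoothness and no bound on gradients. Data heterogeneity is restricted at the optimum only, by a bound $\theta$ on the directional $k$th moments of the honest gradients. For $k=2$ this is a covariance bound, and for larger even $k$ it is a sum-of-squares bound. If $\omega$ is the smallest relative overlap, measured in data, of two possible honest sets, then the minimax distance to the optimum is $(\theta/\mu)(1-\omega)^{1-1/k}\omega^{-1/k}$, up to universal constants. If the honest users are only known to hold a fraction $\gamma$ of the data, a list of $4/\gamma$ models achieves error $\mathcal{O}(\theta\gamma^{-1/k}/\mu)$, which is optimal for fixed $k$. Neither error depends on the dimension or on a condition number. Both are attained by a deterministic federated algorithm that runs in polynomial time for fixed $k$, provided that linear functions can be minimized over the family. Each user is represented by a convex cone. Since a Byzantine user corresponds to the apex of its cone, norm clipping suffices to make Douglas--Rachford splitting tolerate arbitrary replies.
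\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{ederated} learning (FL) trains one model on data that stay with many users \cite{mcmahan}. Some users may be \emph{Byzantine}: they know everything about the system, collude, and send whatever they like. The \emph{honest} users also disagree with each other, because their data are heterogeneous. The server cannot fully separate these two effects, so some error remains however long it trains.

A guarantee in this setting needs two hypotheses, one on who may be Byzantine and one on how much honest users disagree. Zuo \emph{et al.} \cite{raga} proposed the Robust Average Gradient Algorithm (RAGA), which combines local updates with a weighted geometric median. They replace the usual honest majority of \emph{users} by an honest majority of \emph{data}. Their analysis asks for smooth losses, bounded gradients, and a bound on the norm of the gradient disagreement at every model. Its error floor does not shrink with the Byzantine share.

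For strongly-convex local losses, this paper determines what the first hypothesis should be, and shows that the second is needed at a single point.

\subsection{Related Works}

Table \ref{tab} lists the closest results. There $\beta=1-\gamma$ is the largest Byzantine share. The parameter $\theta$ bounds the disagreement in each direction, while $\bar\theta$ bounds it in norm. In dimension $p$, $\bar\theta$ can be as large as $\sqrt p\,\theta$ even in mean square.

\begin{table}[h]
\centering
\caption{Polynomial-time guarantees for strongly-convex losses. Constants and sampling errors are omitted.}\label{tab}
\begin{tabular}{lllll}
\toprule
Reference & Byzantine users & Heterogeneity bound & Smoothness & $\mu\times$ distance to optimum\\
\midrule
\cite{raga} & $\beta<1/2$ & norm, everywhere & needed & $\bar\theta/(1-2\beta)$\\
\cite{tight} & $\beta=\mathcal{O}(\mu/L)$ & norm, at the optimum & needed & $\sqrt\beta\,\bar\theta$\\
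\cite{zhu} & $\beta<1/2$ & covariance, everywhere & needed & $\sqrt\beta\,\theta/(1-2\beta)$\\
\cite{csv} & any $\gamma>0$ (list) & covariance, everywhere & not needed & $\tilde{\mathcal{O}}(\theta\gamma^{-1/2})$\\
\midrule
Theorem \ref{th:list} & any $\gamma>0$ (list) & $k$th moment, at the optimum & not needed & $\theta\gamma^{-1/k}$\\
Theorem \ref{th:main} & any family with $\omega>0$ & $k$th moment, at the optimum & not needed & $\theta(1-\omega)^{1-1/k}\omega^{-1/k}$\\
\bottomrule
\end{tabular}
\end{table}

Aggregation rules based on distances \cite{rfa,bucket,huber,raga} have errors governed by $\bar\theta$. Allouah \emph{et al.} \cite{tight} treat a disagreement that grows with the gradient; see also the recent works \cite{gaucher,toso}. For convex $L$-smooth losses their model covers a bound at the optimum alone, but the tolerated Byzantine share is then of order $\mu/L$. Spectral filters replace $\bar\theta$ by $\theta$ \cite{rage,zhu,gao}, under a bound on the gradient disagreement throughout the domain. Several of these works ask only the \emph{average} loss to be strongly convex, which is weaker than our assumption.

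For a Byzantine majority, the closest work is that of Charikar, Steinhardt and Valiant \cite{csv}. Their centralized algorithm returns a short list for strongly-convex losses. It needs a covariance bound throughout the domain and loses a logarithmic factor in $1/\gamma$.

When every loss is $\frac\mu2\|w-y_m\|^2$, the problem is robust mean estimation. For a bound on the number of outliers, efficient estimators with the rates of this paper are known in that case: see \cite{kss,hl} for higher moments, \cite{kss,dks,cmy} for lists, and \cite{css} for $\beta$ close to $1/2$. General families of coalitions come from secure computation and quorum systems \cite{hm,mr}.

\subsection{Motivations and Contributions}

In mean estimation, the server sees the honest gradients at the optimum up to a common shift. For general losses it does not. Without smoothness, gradients arbitrarily close to the optimum may disagree without bound, so there is no point at which the server can safely run a filter. Local minimizers do not help either, since all of them can be displaced in the same direction by order $\sqrt p\,\theta/\mu$ (Remark \ref{rem:main}). We show that the rates of mean estimation are attainable nevertheless.
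\begin{itemize}
\item Algorithmically, we introduce the Conic Reflection Algorithm (CORA). Users project onto convex cones built from their own losses and exchange $2p+2$ numbers with the server in each direction per round. The number of rounds depends on no smoothness or Lipschitz constant.
\item Theoretically, we find the minimax error for every family of coalitions and all dataset sizes, and show that CORA attains it (Theorems \ref{th:main} and \ref{th:lower}). Neither kind of honest majority is necessary. The error is governed by the data that two possible honest sets must share.
\item When they need share nothing, CORA returns a list with optimal error (Theorem \ref{th:list}). This removes the global covariance bound and the logarithm from \cite{csv}, and extends that result to higher moments.
\end{itemize}

Several ingredients are borrowed. Relaxed indicator variables and certified moments are from \cite{kss,hl}. Confining local models to a common ellipsoid and shrinking the radius are from \cite{csv}, and repeated removal of weight is used in \cite{cmy}. Describing a subdifferential by a convex inequality is the idea behind \cite{fitz}. Douglas--Rachford splitting \cite{lm} was applied to FL in \cite{fedsplit}. The new step is the conic lifting of Lemma \ref{lem:call}, which imposes strong convexity at the unknown optimum whatever the Byzantine users reply.

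\subsection{Organization and Notation}

Section \ref{sec:prob} states the problem, Section \ref{sec:alg} describes CORA, and Section \ref{sec:an} gives the results. The proofs are in the appendices. The paper is theoretical and reports no experiments.

\emph{Notation:} $\|\cdot\|$ is the Euclidean norm, $\partial F$ is the subdifferential, and $\phi^*$ is the convex conjugate of $\phi$. An even integer $k\ge2$ is fixed. A \emph{pseudo-expectation} is a linear functional $\pE$ on forms of degree $k$ in $v\in\R^p$ that is nonnegative on squares and has $\pE\|v\|^k\le1$. We put
\[
\cN=\{\,N:g\mapsto\pE\ip gv^k \mid \pE\text{ a pseudo-expectation}\,\}.
\]
The set $\cN$ is compact and convex, and contains $g\mapsto\ip gx^k$ whenever $\|x\|\le1$. Each $N\in\cN$ is even and nonnegative. It is also convex, because its second derivative in direction $e$ is $k(k-1)\pE(\ip gv^{k/2-1}\ip ev)^2$. For $k=2$, $\cN$ consists of the forms $g^\top Ag$ with $A\succeq0$ and $\operatorname{tr}A\le1$.

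\section{Problem Statement}\label{sec:prob}

A server communicates with users $m\in\cM=\{1,\dots,M\}$. User $m$ holds a fraction $\alpha_m>0$ of the data and has a local loss $F_m:\R^p\to\R$. We write $\alpha(Q)=\sum_{m\in Q}\alpha_m$ for a set $Q$, and $\alpha(z)=\sum_m\alpha_mz_m$ for a vector $z$.

The set $\cH$ of honest users is unknown, and $\cB=\cM\setminus\cH$. The server knows the weights $\alpha_m$ and a family $\cQ$ with $\cH\in\cQ$. The family consists of nonempty sets and is closed under taking supersets. Define
\begin{equation}
\gamma=\min_{Q\in\cQ}\alpha(Q),\qquad \beta=1-\gamma,\qquad
\omega=\min_{Q,Q'\in\cQ}\frac{\alpha(Q\cap Q')}{\alpha(Q)}.
\end{equation}
We exclude the trivial case $\beta=0$. The choice $Q=\cM$ shows that $\omega\le\gamma$. The model of \cite{raga} corresponds to $\cQ=\{Q:\alpha(Q)\ge\gamma\}$ with $\gamma>1/2$.

\begin{prob}
Let $w^*$ minimize $\sum_{m\in\cH}\alpha_mF_m$. Given $w^1$ and $R_1$ with $\|w^1-w^*\|\le R_1$, output a model close to $w^*$, or a short list that contains one.
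\end{prob}

In one round the server sends a message to each user and receives a reply. Byzantine replies are arbitrary and need not be consistent with any loss function. Besides $\gamma$ and $\omega$, the algorithm is given the parameters $\mu,\theta,d$ of Assumptions \ref{as:sc} and \ref{as:het} below.

\section{Proposed Aggregation Strategy: Conic Reflection Algorithm (CORA)}\label{sec:alg}

CORA is built from \emph{calls}. A call examines the ball of radius $R$ around a center $c$, with a tolerance $\nu$. It uses the coordinates $x=(w-c)/R$ and the parameters
\begin{equation}\label{eq:par}
\rho=\frac{\theta}{\mu R},\qquad \lambda=1+\sqrt d\,\rho,\qquad T=\Big\lceil\frac{16\lambda}{\nu}\Big\rceil,\qquad \epsilon=\frac{\nu}{12\sqrt\lambda}.
\end{equation}
Messages have the form $U_m=(z,a,u,t)\in\R\times\R^p\times\R^p\times\R$. All projections refer to the norms
\[
|U_m|_\lambda^2=\lambda(z^2+\|a\|^2)+\lambda^{-1}(\|u\|^2+t^2),\qquad \|U\|_\lambda^2=\sum_m\alpha_m|U_m|_\lambda^2 .
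\]

An honest user forms the function $\phi_m(x)=F_m(c+Rx)/(\mu R^2)-\|x\|^2/4$, which is strongly convex, and the closed convex cone
\begin{equation}
\cK_m=\operatorname{cl}\{\,z\,(1,x,u,t)\mid z\ge0,\ t\ge\phi_m(x)+\phi_m^*(u)\,\}.
\end{equation}

The server has variables $(z_m,a_m,s_m,h_m,\tau_m)$ for each user, and one variable $N_0\in\cN$. They stand for $z_m(1,x,\|x\|^2,g,\ip gx)$ and $\ip\cdot x^k$, where $z_m$ is the trust placed in user $m$, $x$ is the solution, and $g$ is that user's gradient at $x$. The constraints are
\begin{align}
&0\le s_m\le z_m\le1,\qquad \|a_m\|^2\le z_ms_m &&\text{for all }m,\tag{C1}\\
&\ip g{a_m}\le z_m^{1-1/k}N_0(g)^{1/k} &&\text{for all }m\text{ and }g\in\R^p,\tag{C2}\\
&\sum_m\alpha_m\frac{\tau_m^k}{z_m^{k-1}}\le2\rho^k\alpha(z),\qquad
\sum_m\alpha_m\frac{N(h_m)}{z_m^{k-1}}\le2\rho^k\alpha(z)&&\text{for all }N\in\cN.\tag{C3}
\end{align}
Here $0/0=0$, and a positive number divided by $0$ is $+\infty$. The right side of (C2) is a geometric mean of linear functions of $(z_m,N_0)$, and (C3) involves perspectives of convex functions. So the constraints are convex. Each call adds further convex constraints, given below. Let $\cC$ be the image of the resulting compact convex set under the linear map
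\[
U_m=(z_m,\ a_m,\ h_m-a_m/2,\ \tau_m-s_m/2).
\]
Starting from $V^1=0$, the call performs the following steps for $j=1,\dots,T$.

{\bf Step 1 (Server Projection):} The server finds feasible variables whose image $U^j\in\cC$ is within $\epsilon$ of the projection of $V^j$ onto $\cC$. It sends $W^j_m=2U^j_m-V^j_m$ to user $m$.

{\bf Step 2 (Local Update):} An honest user returns a vector $P^j_m$ within $\epsilon$ of the projection of $W^j_m$ onto $\cK_m$. A Byzantine user returns any vector.

{\bf Step 3 (Clipping and Aggregation):} The server projects $2P^j_m-W^j_m$ onto the ball of radius $|W^j_m|_\lambda$ around $0$ and calls the result $Y^j_m$. It sets $V^{j+1}=(V^j+Y^j)/2$.

The call \emph{accepts} if $\|V^{T+1}\|_\lambda\le4\sqrt\lambda+2T\epsilon$, and \emph{rejects} otherwise. It returns the average of the $T$ assignments from Step 1, which is feasible by convexity. For $z_m>0$ we put $x_m=a_m/z_m$, so that $\|x_m\|\le1$ by (C1).

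There are three kinds of call.
\begin{itemize}
\item $\textsc{Cover}(c,R,y)$, for $y\in(0,1]^M$, has $\nu=\gamma^2/6000$ and adds $z\le y$ and $\alpha(z)=\gamma/4$.
\item $\textsc{Test}(c,R)$ has $\nu=\omega\gamma/16$ and adds $z\in\operatorname{conv}\{\mathbf 1_Q:Q\in\cQ\}$.
\item $\textsc{Refine}(c,R)$ has $\nu=1/50$. It has two more variables $\bar x,\bar s$ and, with $\delta=\beta^{1-1/k}\rho$, adds
\begin{align}
&\textstyle\sum_m\alpha_m(z_m,a_m,s_m)=\gamma\,(1,\bar x,\bar s),\tag{C4}\\
&(1-z_m,\ \bar x-a_m,\ \bar s-s_m)\text{ satisfies (C1) and (C2) for all }m,\tag{C5}\\
&\textstyle\|\sum_m\alpha_mh_m\|\le\delta,\qquad\sum_m\alpha_m\tau_m\le\delta.\tag{C6}
\end{align}
\end{itemize}
Algorithms \ref{alg:list} and \ref{alg:one} assemble these calls. In both, $R_*=6500\,\theta\gamma^{-1/k}/\mu$.

\begin{algorithm}[h]
\caption{CORA with a list as output.}\label{alg:list}
$\cL\gets\{w^1\}$, $R\gets R_1$\;
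\While{$R\ge R_*$}{
 Set $y\gets\mathbf 1$ and discard all mass placed earlier\;
 \For{$c\in\cL$}{
  \While{$\alpha(y)\ge\gamma/2$ and a new call $\textsc{Cover}(c,R,y)$ accepts}{
   For each $m$ with $z_m>0$, place mass $\alpha_mz_m/2$ at the point $c+Rx_m$\;
   $y\gets y-z/2$\;}}
 Call a point that carries mass \emph{popular} if the total mass within distance $R/4$ of it is at least $\gamma/4$\;
 Let $\cL$ be a maximal set of popular points with pairwise distances above $R/2$, and set $R\gets5R/8$\;}
Return $\cL$\;
\end{algorithm}

\begin{algorithm}[h]
\caption{CORA with a single model as output.}\label{alg:one}
\eIf{$\beta\le1/3$}{
 $c\gets w^1$, $R\gets R_1$\;
 \lWhile{$R\ge500\,\theta\beta^{1-1/k}/\mu$}{run $\textsc{Refine}(c,R)$, then set $c\gets c+R\bar x$ and $R\gets R/2$}
 Return $c$\;}{
 Run Algorithm \ref{alg:list} and return the first $c\in\cL$ for which $\textsc{Test}(c,R_*)$ accepts\;}
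\end{algorithm}

\section{Analysis of Convergence and Robustness}\label{sec:an}

\subsection{Assumption}

\begin{assumption}[Strong Convexity]\label{as:sc}
For each $m\in\cH$, the function $F_m-\frac\mu2\|\cdot\|^2$ is convex.
\end{assumption}

\begin{assumption}[Data Heterogeneity at the Optimum]\label{as:het}
For some $\theta>0$ and $d\in[1,p]$ there are $g_m\in\partial F_m(w^*)$, $m\in\cH$, such that
\begin{gather}
\sum_{m\in\cH}\alpha_mN(g_m)\le\alpha(\cH)\,\theta^k\quad\text{for all }N\in\cN,\label{eq:mom}\\
\sum_{m\in\cH}\alpha_m\|g_m\|^2\le\alpha(\cH)\,d\theta^2,\qquad
\Big\|\sum_{m\in\cH}\alpha_mg_m\Big\|\le\beta^{1-1/k}\theta.\label{eq:aux}
\end{gather}
\end{assumption}

The substantive condition is \eqref{eq:mom}. By Jensen's inequality in each coordinate, it implies the first part of \eqref{eq:aux} with $d=p$. A smaller $d$ only saves rounds. The second part of \eqref{eq:aux} relaxes the optimality condition $\sum_{\cH}\alpha_mg_m=0$.

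For $k=2$, \eqref{eq:mom} says that the second-moment matrix of the honest gradients is at most $\theta^2I$. In general it holds when $\theta^k\|v\|^k-\alpha(\cH)^{-1}\sum_{\cH}\alpha_m\ip{g_m}v^k$ is a sum of squares, as in \cite{kss,hl}. If $\|g_m\|\le\theta$ for all honest users, then \eqref{eq:mom} holds for every $k$, and one can take $d=1$.

\subsection{Convergence Analysis}

The upper bounds hold for every behavior of the Byzantine users. Let $\Gamma=\log(2+\mu R_1/\theta)$.

\subsubsection{Case I: With an Arbitrary Honest Share of the Data}

\begin{theorem}\label{th:list}
Under Assumptions \ref{as:sc} and \ref{as:het}, Algorithm \ref{alg:list} uses $\mathcal{O}(\sqrt d\,\gamma^{-3}\Gamma)$ rounds and returns a list with
\[
|\cL|\le\frac4\gamma,\qquad \min_{c\in\cL}\|c-w^*\|\le6500\,\frac\theta\mu\,\gamma^{-1/k}.
\]
\end{theorem}
\begin{IEEEproof}See Appendix \ref{ap:list}.\end{IEEEproof}

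\subsubsection{Case II: With Overlapping Honest Sets}

For $\omega>0$ define
\begin{equation}
\mathcal E=\frac\theta\mu\cdot\frac{(1-\omega)^{1-1/k}}{\omega^{1/k}}.
\end{equation}

\begin{theorem}\label{th:main}
Let $\omega>0$. Under Assumptions \ref{as:sc} and \ref{as:het}, Algorithm \ref{alg:one} returns a model $\hat w$ with
\[
\|\hat w-w^*\|\le4\cdot10^4\,\mathcal E .
\]
It uses $\mathcal{O}(\Gamma+\sqrt d\,\beta^{-(1-1/k)})$ rounds if $\beta\le1/3$, and $\mathcal{O}(\sqrt d\,(\gamma^{-3}\Gamma+\gamma^{-2}\omega^{-1}))$ rounds otherwise.
\end{theorem}
\begin{IEEEproof}See Appendix \ref{ap:main}.\end{IEEEproof}

\begin{rem}\label{rem:main}
\begin{itemize}
\item \emph{Counting data.} If the Byzantine share is at most $\beta<1/2$, then $\omega\ge(1-2\beta)/(1-\beta)$. The error is $\mathcal{O}(\frac\theta\mu\beta^{1-1/k}(1-2\beta)^{-1/k})$. In contrast to the floor of RAGA, it vanishes with $\beta$ and depends on directional moments at one point.
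\item \emph{Counting users.} Suppose that at most $B<M/2$ users are Byzantine, and let $A_j$ be the data share of the $j$ largest users. Two possible honest sets share at least $1-A_{2B}$, and one exceeds the other by at most $A_B$. Both bounds are attained together, so $(1-\omega)/\omega=A_B/(1-A_{2B})$. For $k=2$ this gives $\mathcal E=\frac\theta\mu\sqrt{A_B/(1-A_{2B})}$. It is finite even when $A_B>1/2$, where the Byzantine users can control the weighted geometric median.
\item \emph{The target of \cite{raga}.} The proofs use $w^*$ only through Assumption \ref{as:het} and the bound $R_1$. Suppose that $w^*$ instead minimizes the loss of \emph{all} users, and that their true gradients there sum to zero with weights $\alpha_m$ and satisfy \eqref{eq:mom} over $\cM$ with constant $\theta_0$. By H\"older's inequality on $\cB$, Assumption \ref{as:het} holds with $\theta=\theta_0\gamma^{-1/k}$ and $d=p$.
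\item \emph{Local minimizers do not suffice.} Take $2(p-1)$ equally weighted honest users with $g_m=\pm\theta\sqrt{p-1}\,e_i$, $2\le i\le p$. Let $F_m(w)=\frac\mu2\|w\|^2+\ip{g_m}w+\|g_m\|\operatorname{dist}(w,\ell_m)$, where $\ell_m$ is the line spanned by $e_1-g_m/\|g_m\|$. Then $w^*=0$ and Assumption \ref{as:het} holds with $k=2$. Yet every local minimizer has first coordinate $\theta\sqrt{p-1}/(2\mu)$.
\end{itemize}
\end{rem}

\subsection{Optimality and Computational Cost}

\begin{theorem}\label{th:lower}
Consider any randomized algorithm with unlimited computation and communication, and instances that satisfy Assumptions \ref{as:sc} and \ref{as:het}.
\begin{enumerate}
\item[(a)] Fix any $p$, any weights and any $\cQ$. If $\omega>0$ and $R_1\ge\mathcal E$, then on some instance the error is at least $\mathcal E/2$ with probability at least $1/2$. If $\omega=0$, the same holds with $R_1/2$ in place of $\mathcal E/2$.
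\item[(b)] Let $1/\gamma=n\ge2$ be an integer. Take $M=n^p$ equal weights, $\cQ=\{Q:\alpha(Q)\ge\gamma\}$, $d=p$, and $R_1$ large. Suppose that on every instance, with probability at least $1/2$, the output list has a point at distance less than $\theta\gamma^{-1/k}/(4\mu\sqrt k)$ from $w^*$. Then on some instance its expected length is at least $p/2$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix \ref{ap:lower}.\end{IEEEproof}

Thus $\mathcal E$ is the minimax error up to universal constants. For fixed $k$, no list whose length depends only on $\gamma$ improves on Theorem \ref{th:list} by more than a constant factor. Both parts adapt standard arguments from mean estimation; a bound like (b) appears in \cite{dks}.

\begin{theorem}\label{th:time}
Suppose that each honest user can evaluate $F_m$, and that $|F_m(w)|\le G(1+\|w-w^1\|)^q$. For \textsc{Test} calls, suppose also that the server can minimize nonnegative linear functions over $\cQ$. Then each round can be carried out with a number of such queries and of arithmetic operations that is polynomial in $M$, $p^k$, $k$, $q$, $1/\gamma$ and the absolute logarithms of $G,\mu,\theta,R_1,\beta,\min_m\alpha_m$.
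\end{theorem}
\begin{IEEEproof}See Appendix \ref{ap:time}.\end{IEEEproof}

Minimization over $\cQ$ amounts to sorting when users are counted. When data are counted it is a knapsack problem, solvable in time polynomial in the total number of samples. Algorithm \ref{alg:list} does not need it.

\section{Conclusion}

For strongly-convex local losses, the price of Byzantine users is set by the data overlap of the possible honest sets and by the directional moments of the honest gradients at the optimum. CORA attains this price in polynomial time without smoothness, and returns an optimal list when no single answer exists. The constants have not been optimized, and the server's convex program is much more costly than a geometric median. A practical implementation, the optimal number of rounds, and non-convex losses are not addressed here.

\appendices

\section{Proof of Theorem \ref{th:list}}\label{ap:list}

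For a call with center $c$ and radius $R$, write
\[
x^*=\frac{w^*-c}R,\qquad \Lambda=\max\{1,\|x^*\|\},\qquad \hat g_m=\frac{g_m}{\mu R},\qquad D_m=s_m-2\ip{a_m}{x^*}+z_m\|x^*\|^2 .
\]
The vectors $\hat g_m$ satisfy \eqref{eq:mom} and \eqref{eq:aux} with $\rho$ in place of $\theta$. By (C1), $D_m\ge z_m\|x_m-x^*\|^2$ if $z_m>0$, and $D_m=0$ otherwise.

Call $\zeta\in[0,1]^M$ \emph{admissible} if it vanishes on $\cB$ and $\zeta_m\le2\alpha(\zeta)/\alpha(\cH)$ for all $m$. If $\|x^*\|\le1$, the \emph{planted assignment} of an admissible $\zeta$ is
\begin{equation}\label{eq:plant}
(z_m,a_m,s_m,h_m,\tau_m)=\zeta_m\big(1,\ x^*,\ \|x^*\|^2,\ \hat g_m,\ \ip{\hat g_m}{x^*}\big),\qquad N_0=\ip\cdot{x^*}^k,
\end{equation}
with all variables of Byzantine users equal to zero. It satisfies (C1). It satisfies (C2) because $\zeta_m\le\zeta_m^{1-1/k}$, and (C3) by admissibility and \eqref{eq:mom}. We need two lemmas.

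\begin{lemma}\label{lem:call}
(i) If $\|x^*\|\le1$ and some planted assignment satisfies the additional constraints of a call, then the call accepts.

(ii) If a call accepts, wherever $x^*$ lies, then its output satisfies, for every $A\subseteq\cH$,
\begin{equation}\label{eq:sound}
\frac12\sum_{m\in A}\alpha_mD_m\le\sum_{m\in A}\alpha_m\Big(\tau_m-\ip{h_m}{x^*}-\ip{\hat g_m}{a_m-z_mx^*}\Big)+\nu\Lambda^2 .
\end{equation}
\end{lemma}
\begin{IEEEproof}See Appendix \ref{ap:call}.\end{IEEEproof}

\begin{lemma}\label{lem:over}
Suppose that a call accepts. Let $A\subseteq\cH$, $\pi=\sum_{m\in A}\alpha_mz_m$ and $b=\max\{\alpha(\cH),\alpha(z)\}$. Then
\[
\sum_{m\in A}\alpha_mD_m\le10\Lambda\rho\,\pi^{1-1/k}b^{1/k}+2\nu\Lambda^2 .
\]
\end{lemma}
\begin{IEEEproof}See Appendix \ref{ap:over}.\end{IEEEproof}

We show that each pass of the outer loop preserves the following invariant: $|\cL|\le4/\gamma$, and some $c\in\cL$ has $\|c-w^*\|\le R$. It holds initially. During a pass we have $R\ge R_*$, so $\rho\le\gamma^{1/k}/6500$. Each acceptance lowers $\alpha(y)$ by $\gamma/8$, so a pass has at most $8/\gamma$ acceptances.

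\emph{Little honest mass is misplaced.} Consider an accepting call at any center. Let
\[
A=\{m\in\cH: z_m>0,\ \|x_m-x^*\|>1/8\}.
\]
For $m\in A$ we have $\|x_m-x^*\|\ge\max\{1/8,\Lambda-1\}\ge\Lambda/9$. Also $b=\alpha(\cH)$, since $\alpha(z)=\gamma/4$. Lemma \ref{lem:over} and $\Lambda\ge1$ give
\[
\pi\le810\rho\,\pi^{1-1/k}\alpha(\cH)^{1/k}+162\nu .
\]
One of the two terms on the right is at least $\pi/2$. Hence
\[
\pi\le\max\{(1620\rho)^k\alpha(\cH),\ 324\nu\}\le\gamma\,\alpha(\cH)/16 .
\]
The call places honest mass $\pi/2$ farther than $R/8$ from $w^*$. Over the whole pass, this mass is at most $(8/\gamma)\cdot\gamma\alpha(\cH)/32=\alpha(\cH)/4$.

\emph{Much honest mass is placed.} Let $c\in\cL$ satisfy $\|c-w^*\|\le R$, and put $y(\cH)=\sum_{\cH}\alpha_my_m$. Suppose that $y(\cH)\ge\alpha(\cH)/2$ when the condition of the inner loop at $c$ is checked. Then $\alpha(y)\ge\gamma/2$. Define $\zeta_m=\gamma y_m/(4y(\cH))$ on $\cH$ and $\zeta_m=0$ on $\cB$. Then
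\[
\zeta\le y,\qquad \alpha(\zeta)=\gamma/4,\qquad \zeta_m\le\frac{\gamma}{2\alpha(\cH)}=\frac{2\alpha(\zeta)}{\alpha(\cH)} .
\]
By Lemma \ref{lem:call}(i) the call accepts. So the inner loop at $c$ ends only when $y(\cH)<\alpha(\cH)/2$. By then, honest mass greater than $\alpha(\cH)/2$ has been placed.

\emph{The new list.} By the two estimates, mass at least $\alpha(\cH)/4\ge\gamma/4$ lies within $R/8$ of $w^*$. Every point that carries part of this mass is popular. By maximality, the new list has a point within $R/2+R/8=5R/8$ of $w^*$. The balls of radius $R/4$ around its points are disjoint, and the total mass is at most $1$. So it has at most $4/\gamma$ points, and the invariant is preserved.

At termination $R<R_*$, which gives the error bound. There are $\mathcal{O}(\Gamma)$ passes. Each has at most $8/\gamma$ accepting and $4/\gamma$ rejecting calls, and each call has $T=\mathcal{O}(\sqrt d\,\gamma^{-2})$ rounds. This proves Theorem \ref{th:list}.

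\section{Proof of Theorem \ref{th:main}}\label{ap:main}

\emph{The case $\beta>1/3$.} By Theorem \ref{th:list}, some $c\in\cL$ is within $R_*$ of $w^*$. Its test accepts, by Lemma \ref{lem:call}(i) with $\zeta=\mathbf 1_{\cH}$. So the algorithm returns a point.

Let $c$ be any point whose test accepts, and suppose that $\Lambda\ge2$. Every $Q\in\cQ$ has $\alpha(Q\cap\cH)\ge\omega\alpha(Q)$ and $\alpha(Q\cap\cH)\ge\omega\alpha(\cH)$. Since $z$ is a convex combination of the vectors $\mathbf 1_Q$, the choice $A=\cH$ gives $\pi\ge\omega b\ge\omega\gamma=16\nu$. Moreover $\|x_m-x^*\|\ge\Lambda-1\ge\Lambda/2$. Lemma \ref{lem:over} yields
\[
\frac{\pi\Lambda^2}4\le10\Lambda\rho\,\pi\,\omega^{-1/k}+\frac{\pi\Lambda^2}8,
\]
so $\Lambda\le80\rho\,\omega^{-1/k}$. Whether or not $\Lambda\ge2$, we obtain
\[
\|c-w^*\|\le\max\Big\{2R_*,\ \frac{80\theta}{\mu\,\omega^{1/k}}\Big\}\le\frac{13000\,\theta}{\mu\,\omega^{1/k}}\le39000\,\mathcal E .
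\]
Here we used $\omega\le\gamma$ and $1-\omega\ge\beta>1/3$. There are at most $4/\gamma$ tests, of $\mathcal{O}(\sqrt d/(\omega\gamma))$ rounds each.

\emph{The case $\beta\le1/3$.} We show that the loop preserves $\|c-w^*\|\le R$. Assume this bound before a call. Then $\Lambda=1$, and the loop condition gives $\delta\le1/500$.

Take $\zeta=(\gamma/\alpha(\cH))\mathbf 1_{\cH}$, $\bar x=x^*$ and $\bar s=\|x^*\|^2$. The planted assignment satisfies (C4). It satisfies (C5) because the triples there equal $(1-\zeta_m)(1,x^*,\|x^*\|^2)$, and (C6) by \eqref{eq:aux}. Hence the call accepts, and its output satisfies \eqref{eq:sound} with $A=\cH$.

For this output put $\Delta=\bar s-2\ip{\bar x}{x^*}+\|x^*\|^2$. By (C1), (C4) and the Cauchy--Schwarz inequality, $\|\bar x\|^2\le\bar s\le1$. In particular $\Delta\ge\|\bar x-x^*\|^2$. By (C4), $\sum_m\alpha_mD_m=\gamma\Delta$. By (C5), $\Delta-D_m\ge0$ for each $m$. Therefore
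\begin{equation}\label{eq:r1}
\sum_{m\in\cH}\alpha_mD_m\ge(\gamma-\beta)\Delta\ge\Delta/3 .
\end{equation}

H\"older's inequality, (C3) and $\sum_{\cB}\alpha_mz_m\le\beta$ bound each of $\sum_{\cB}\alpha_m|\tau_m|$ and $\sum_{\cB}\alpha_m|\ip{h_m}{x^*}|$ by $\beta^{1-1/k}2^{1/k}\rho\le\sqrt2\,\delta$. Together with (C6), this gives
\begin{equation}\label{eq:r2}
\sum_{m\in\cH}\alpha_m(\tau_m-\ip{h_m}{x^*})\le(2+2\sqrt2)\,\delta .
\end{equation}

Next, write $z_mx^*-a_m=(x^*-\bar x)+(\bar x-a_m)-(1-z_m)x^*$. We apply \eqref{eq:aux} to the first part and (C5) to the second:
\begin{equation}\label{eq:r3}
\sum_{m\in\cH}\alpha_m\ip{\hat g_m}{z_mx^*-a_m}\le2\delta+\sum_{m\in\cH}\alpha_m(1-z_m)^{1-1/k}\Big(N_0(\hat g_m)^{1/k}+|\ip{\hat g_m}{x^*}|\Big)\le4\delta .
\end{equation}
The last step is H\"older's inequality with \eqref{eq:mom} and $\sum_m\alpha_m(1-z_m)=\beta$.

Substituting \eqref{eq:r1}--\eqref{eq:r3} into \eqref{eq:sound} gives $\Delta/6\le9\delta+\nu\le0.038$, so $\Delta\le1/4$. Thus $\|c+R\bar x-w^*\|\le R/2$, as required.

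At termination the error is below $500\,\theta\beta^{1-1/k}/\mu\le500\,\mathcal E$, because $\beta\le1-\omega$. There are $\mathcal{O}(\Gamma+\log(1/\beta))$ calls, each of $\mathcal{O}(1+\sqrt d\,\rho)$ rounds. The value of $\rho$ doubles from call to call and stays below $\beta^{-(1-1/k)}$. Summing over the calls proves Theorem \ref{th:main}.

\section{Proof of Theorem \ref{th:lower}}\label{ap:lower}

Let $w^1=0$. In both parts, every user follows the protocol with a fixed loss $F_m(w)=\frac\mu2\|w-y_m\|^2$, and only the honest set varies. The output then has the same distribution on all the instances considered.

(a) Let $Q,Q'$ attain the minimum that defines $\omega$. Put $y_m=re_1$ on $Q\setminus Q'$ and $y_m=0$ elsewhere. If $\cH=Q'$, then $w^*=0$ and all honest gradients vanish there. If $\cH=Q$, then $w^*=(1-\omega)re_1$. In that case the honest gradients equal $(1-\omega)\mu re_1$ with relative weight $\omega$, and $-\omega\mu re_1$ with relative weight $1-\omega$.

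Since $\|v\|^k-v_1^k$ is a sum of squares, $N(e_1)\le1$ for all $N\in\cN$. The honest average of $N(g_m)$ is therefore at most
\[
(\mu r)^k\big(\omega(1-\omega)^k+(1-\omega)\omega^k\big)\le(\mu r)^k\omega(1-\omega).
\]
If $\omega>0$, take $r=(\theta/\mu)(\omega(1-\omega))^{-1/k}$. If $\omega=0$, take $r=R_1$. Both instances satisfy Assumption \ref{as:het}, even with $d=1$. Their optima are at distance $\mathcal E$ or $R_1$, respectively. Any output is at least half this distance from one of them, which proves (a).

(b) Index the users by $m\in\{1,\dots,n\}^p$, and let $y_m$ have $j$th coordinate $r\,\mathbf 1\{m_j=1\}$. Instance $i$ has $\cH=\{m:m_i=1\}$. Its optimum has $i$th coordinate $r$ and all other coordinates $r/n$. The $p$ optima are thus at mutual distance $\sqrt2\,r(1-1/n)\ge r/\sqrt2$.

The gradient of a uniformly random honest user is $-\mu r\xi$, where $\xi_i=0$ and the other coordinates are independent centered Bernoulli$(1/n)$ variables. Let $\xi'$ be an independent copy. By convexity of $N$ and symmetry of $\xi-\xi'$,
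\[
\mathbb EN(\xi)\le\mathbb EN(\xi-\xi')=\sum_{|l|=k/2}\binom{k}{2l}\,\pE[v^{2l}]\prod_j\mathbb E(\xi_j-\xi'_j)^{2l_j}\le\frac2n\,k^{k/2}.
\]
The sum is over multi-indices $l$. For the last step, note that each product is at most $2/n$, that $\pE[v^{2l}]\ge0$, that $\binom k{2l}\le(k-1)!!\binom{k/2}l$, and that $\sum_l\binom{k/2}l\pE[v^{2l}]=\pE\|v\|^k\le1$.

So Assumption \ref{as:het} holds for $r=\theta(n/2)^{1/k}/(\mu\sqrt k)$. The optima are then at least $\theta n^{1/k}/(2\mu\sqrt k)$ apart, and a list entry can serve only one of them. Adding the $p$ success probabilities proves (b).

\section{Proof of Theorem \ref{th:time}}\label{ap:time}

We use the following form of the ellipsoid method \cite[Sec.~4.3]{gls}. Let a convex body be given by a weak membership oracle, a center, and inner and outer radii. Then a convex function given by an evaluation oracle can be minimized over it to any accuracy, in time polynomial in the dimension and in the logarithms of the radii, the function values and the accuracy. Moving the result slightly toward the center makes it exactly feasible. Also, a feasible point whose squared distance to a target is within $\epsilon^2$ of the minimum lies within $\epsilon$ of the projection. It remains to supply centers and membership tests.

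\emph{Server.} We represent $N_0$ by the moment matrix of its pseudo-expectation and work in the affine hull of the feasible set. The set is bounded by (C1), (C3) and $\pE\|v\|^k\le1$. As center take $a_m=h_m=\bar x=0$, $\tau_m=0$, $s_m=z_m/2$, $\bar s=1/2$, and let $\pE$ be half the uniform average over the unit sphere. Its moment matrix is positive definite, with rational entries of polynomial size, and $N_0(g)\ge p^{-k/2}\|g\|^k/2$. Choose $z$ as follows.
\begin{itemize}
\item In \textsc{Refine}, take $z=\gamma\mathbf 1$.
\item In \textsc{Cover}, take $z=\gamma y/(4\alpha(y))$. Then $\gamma y/4\le z\le y/2$. Also $y_m\ge2^{-8/\gamma}$, since an acceptance at most halves $y_m$.
\item In \textsc{Test}, take the barycenter of $\mathbf 1$ and the vectors $\mathbf 1_{\cM\setminus\{m\}}$ with $\cM\setminus\{m\}\in\cQ$. The remaining coordinates equal $1$ on the whole polytope.
\end{itemize}
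In each case the logarithm of the inverse inner radius is polynomially bounded. In particular, $\cC$ is never empty.

Testing (C3) is a semidefinite program over moment matrices. Testing (C2) means minimizing the convex function $z_m^{1-1/k}N_0(g)^{1/k}-\ip g{a_m}$ over $\|g\|\le1$; here $N_0^{1/k}$ is a seminorm, because $N_0$ is convex, even and homogeneous. Approximate solutions suffice, since a small violation is repaired by a small move toward the center. As $\cQ$ is closed under supersets, the assumed oracle minimizes every linear function over $\operatorname{conv}\{\mathbf 1_Q\}$. This gives a membership test for that polytope, by the equivalence of optimization and separation \cite{gls}. The other constraints are explicit. Clipping ensures $\|V^{j+1}\|_\lambda\le\|V^j\|_\lambda+\|U^j\|_\lambda$, so Byzantine replies cannot inflate the inputs.

\emph{Users.} The projection of $W_m$ onto $\cK_m$ has norm at most $|W_m|_\lambda$. We may therefore intersect $\cK_m$ with a ball that contains both this projection and a neighborhood of the center $(1,0,0,\phi_m(0)+\phi_m^*(0)+1)$. A weak membership test may reject points whose coordinate $z$ is below its tolerance. For the other points it compares $t/z$ with $\phi_m(a/z)+\phi_m^*(u/z)$. Evaluating $\phi_m^*$ is a strongly-convex minimization of the user's own modified loss. The growth bound and convexity control the search radius of that problem, the local Lipschitz constants of $\phi_m$ and $\phi_m^*$, and hence the inner radius. The logarithms of all these quantities are polynomially bounded. This proves Theorem \ref{th:time}.

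\section{Proof of Lemma \ref{lem:call}}\label{ap:call}

For $m\in\cH$ let $u_m^*=\hat g_m-x^*/2$, so that $u_m^*\in\partial\phi_m(x^*)$. By \eqref{eq:aux} and the triangle inequality,
\begin{equation}\label{eq:u}
\sum_{m\in\cH}\alpha_m\|u_m^*\|^2\le(\sqrt d\,\rho+\Lambda/2)^2\le\lambda^2\Lambda^2 .
\end{equation}
Recall that the reflection $2\operatorname{Proj}-\operatorname{Id}$ in a closed convex set is nonexpansive and fixes every point of the set. For $m\in\cH$ let $\hat Y_m^j$ be the exact reflection of $W_m^j$ in $\cK_m$. For $m\in\cB$ let $\hat Y_m^j=Y_m^j$. Since $0\in\cK_m$, an honest $\hat Y_m^j$ lies in the ball onto which the server clips. Clipping therefore does not increase the error of an honest reply, and
\begin{equation}\label{eq:Y}
\|Y^j-\hat Y^j\|_\lambda\le2\epsilon .
\end{equation}

(i) Let $U^*\in\cC$ be the image of the planted assignment \eqref{eq:plant}. For $m\in\cH$,
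\[
U_m^*=\zeta_m\big(1,\ x^*,\ u_m^*,\ \ip{u_m^*}{x^*}\big).
\]
This vector lies in $\cK_m$, because $\phi_m(x^*)+\phi_m^*(u_m^*)=\ip{u_m^*}{x^*}$. Hence
\[
|\hat Y_m^j-U_m^*|_\lambda\le|W_m^j-U_m^*|_\lambda .
\]
For $m\in\cB$ we have $U_m^*=0$, and \emph{the same inequality holds by clipping}. The reflection in $\cC$ gives $\|W^j-U^*\|_\lambda\le\|V^j-U^*\|_\lambda+2\epsilon$. With \eqref{eq:Y}, we get $\|Y^j-U^*\|_\lambda\le\|V^j-U^*\|_\lambda+4\epsilon$, and so
\[
\|V^{j+1}-U^*\|_\lambda\le\|V^j-U^*\|_\lambda+2\epsilon .
\]
Since $V^1=0$, it follows that $\|V^{T+1}\|_\lambda\le2\|U^*\|_\lambda+2T\epsilon$. By \eqref{eq:u} with $\Lambda=1$, $\|U^*\|_\lambda^2\le2\lambda+2\lambda^2/\lambda=4\lambda$. So the call accepts.

(ii) Put $\hat P^j=(\hat Y^j+W^j)/2$. For $m\in\cH$, $\hat P_m^j$ is the exact projection of $W_m^j$, and so lies in $\cK_m$. From $V^j=2U^j-W^j$ we have
\[
V^{j+1}-V^j=\hat P^j-U^j+(Y^j-\hat Y^j)/2 .
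\]
Let $\bar P$ and $\bar U$ be the averages of $\hat P^j$ and $U^j$. Summing over $j$, and using \eqref{eq:Y}, the acceptance rule and \eqref{eq:par}, we obtain
\begin{equation}\label{eq:res}
\|\bar P-\bar U\|_\lambda\le\frac{4\sqrt\lambda}T+3\epsilon\le\frac\nu{2\sqrt\lambda}.
\end{equation}

For $m\in\cH$ define the linear functional
\[
\psi_m(z,a,u,t)=t-\ip u{x^*}-\ip{u_m^*}{a-zx^*}.
\]
It is nonnegative on $\cK_m$, because for all $x$ and $u$,
\[
\phi_m(x)+\phi_m^*(u)\ge\big[\phi_m(x^*)+\ip{u_m^*}{x-x^*}\big]+\big[\ip u{x^*}-\phi_m(x^*)\big].
\]
Let $\Psi(U)=\sum_{m\in A}\alpha_m\psi_m(U_m)$. Then $\Psi(\bar P)\ge0$. By \eqref{eq:u}, the squared dual norm of $\Psi$ is
\[
\sum_{m\in A}\alpha_m(1+\|x^*\|^2)\big(\lambda+\|u_m^*\|^2/\lambda\big)\le2\Lambda^2(\lambda+\lambda\Lambda^2)\le4\lambda\Lambda^4 .
\]
With \eqref{eq:res}, this gives $\Psi(\bar U)\ge-\nu\Lambda^2$. Finally, $\bar U_m=(z_m,a_m,h_m-a_m/2,\tau_m-s_m/2)$ in terms of the output of the call, so
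\[
\psi_m(\bar U_m)=\tau_m-\ip{h_m}{x^*}-\ip{\hat g_m}{a_m-z_mx^*}-D_m/2 .
\]
This is \eqref{eq:sound}, and Lemma \ref{lem:call} is proved.

\section{Proof of Lemma \ref{lem:over}}\label{ap:over}

All variables of a user with $z_m=0$ vanish, by (C1) and (C3). The form $\ip\cdot{x^*/\Lambda}^k$ belongs to $\cN$. H\"older's inequality and (C3) give
\[
\sum_{m\in A}\alpha_m|\tau_m|\le\pi^{1-1/k}(2b)^{1/k}\rho,\qquad
\sum_{m\in A}\alpha_m|\ip{h_m}{x^*}|\le\Lambda\pi^{1-1/k}(2b)^{1/k}\rho .
\]
By (C2), the bound $z_m\le z_m^{1-1/k}$, H\"older's inequality and \eqref{eq:mom},
\[
\sum_{m\in A}\alpha_m|\ip{\hat g_m}{a_m-z_mx^*}|\le\sum_{m\in A}\alpha_mz_m^{1-1/k}\Big(N_0(\hat g_m)^{1/k}+|\ip{\hat g_m}{x^*}|\Big)\le(1+\Lambda)\pi^{1-1/k}b^{1/k}\rho .
\]
Insert these three bounds into \eqref{eq:sound} and use $(1+\Lambda)(1+2^{1/k})\le5\Lambda$. This proves Lemma \ref{lem:over}.

\end{document}
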